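\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,left=1in,right=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tv}[1]{\norm{#1}_{\mathrm{TV}}}
\newcommand{\jb}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
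\newcommand{\G}{\mathcal{G}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Bx}{\mathbb{B}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\e}{\epsilon}
\newcommand{\ka}{\kappa_{\mathrm{ad}}}
\newcommand{\kn}{\kappa_{\mathrm{na}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Matching bounds on the acceleration of subgeometric Markov chain Monte Carlo by adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much adaptation can accelerate a polynomially ergodic simulation when both the Markov kernels and the adaptation strategy may be chosen freely.
Consider the targets on $\R^d$ with Lipschitz log-density for which untuned random-walk Metropolis converges at rate $t^{-\kappa}$, where $\kappa\ge1$ and $d>2\kappa$.
The best worst-case convergence exponent of an adaptive algorithm making $t$ evaluations of the target is $\max\{\kappa,4\kappa/(d-2\kappa)\}$.
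For Markov chains tuned beforehand it is $\max\{\kappa,2\kappa/(d-2\kappa)\}$.
These exponents are exact both in total variation and for weak convergence.
Adaptation therefore doubles the exponent when $d\le2\kappa+2$, while for $d\ge2\kappa+4$ no algorithm improves on the untuned random walk.
The last conclusion holds for every $\kappa>0$.
\end{abstract}

\section{Introduction}

Let $\pi$ be a probability measure on $\R^d$ whose density can be evaluated up to a constant.
Adaptive Markov chain Monte Carlo (MCMC) \citep{haario,rr} simulates from $\pi$ with invariant kernels that are selected using the history of the simulation.
It is most needed when a standard chain converges slowly, as random-walk Metropolis does on heavy-tailed targets.
Two basic questions are whether continued adaptation can give a better convergence rate than every chain tuned beforehand, and how large the improvement can be.

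Brown and Rosenthal \citep{br} extend a technique of Hairer \citep{hairer} to obtain subgeometric lower bounds, in total variation and for weak convergence, that are uniform over adaptation plans.
They assume that all the available kernels obey one growth condition.
The bounds thus describe a given family of kernels, and a practitioner may respond by changing the family.
Heavy-tailed proposals \citep{jr}, transformations \citep{jg} and stable-driven proximal steps \citep{he} all improve the rate on regular targets.
Nonreversibility can double a polynomial exponent \citep{lzl}, and limits on such gains are studied in \citep{grw}.
Lower bounds for particular classes of adaptive algorithms appear in \citep{sw}.
These results leave open whether slow convergence survives when the kernels are unrestricted.

The main contribution of this paper is an exact answer to both questions in the minimax sense.
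We assume only that the log-density is Lipschitz and that untuned random-walk Metropolis converges at rate $t^{-\kappa}$.
For $\kappa\ge1$ and $d>2\kappa$, the best exponents that adaptive and non-adaptive algorithms can guarantee are
\begin{equation}
\ka=\max\Big\{\kappa,\frac{4\kappa}{d-2\kappa}\Big\},
\qquad
\kn=\max\Big\{\kappa,\frac{2\kappa}{d-2\kappa}\Big\}.
\label{eq:exponents}
\end{equation}
Table~\ref{table:rates} lists the resulting regimes.
For example, with $\kappa=1$ and $d=3,4,5,6$, the adaptive exponents are $4,2,4/3,1$ and the non-adaptive ones are $2,1,1,1$.
The adaptive lower bound covers every algorithm that evaluates the density and its derivatives, whether or not it is built from invariant kernels.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
Dimension & Tuned beforehand & Adaptive\\
\hline
$d<2\kappa$ & geometric & geometric\\
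$2\kappa<d\le2\kappa+2$ & $t^{-2\kappa/(d-2\kappa)}$ & $t^{-4\kappa/(d-2\kappa)}$\\
$2\kappa+2<d<2\kappa+4$ & $t^{-\kappa}$ & $t^{-4\kappa/(d-2\kappa)}$\\
$d\ge2\kappa+4$ & $t^{-\kappa}$ & $t^{-\kappa}$\\
\hline
\end{tabular}
\caption{Worst-case rates when random-walk Metropolis converges at rate $t^{-\kappa}$ with $\kappa\ge1$. The polynomial entries are optimal up to factors $t^{o(1)}$.}
\label{table:rates}
\end{table}

The exponents have a simple interpretation.
Suppose a narrow mode of mass $R^{-2\kappa}$ lies at distance $R$, and the random walk fills it in $R^2$ steps.
Blind proposals find the mode with probability about $t/R^d$.
However, the random walk can only be this fast if a ridge of high density leads to the mode.
An adaptive algorithm can first find the ridge and then search along it, which succeeds with probability about $t^2/R^d$.
A $\pi$-invariant chain cannot stay on the ridge often enough, because the ridge has little mass.
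Equating these probabilities with $R^{-2\kappa}$ gives \eqref{eq:exponents}.

One difficulty for the lower bound is that the mode must be accessible to the random walk and yet hidden from all faster methods.
Hiding a mode is an established way of proving query lower bounds \citep{glr,hz}.
The closest result is that of He and Zhang \citep{hz}, who assume smoothness and a second moment but no convergence rate.
Query bounds under log-concavity or under Poincar\'e and log-Sobolev inequalities \citep{chewi,zs,serial} concern the dependence on dimension and conditioning in the geometric setting.
We place the mode at the end of a chain of random two-dimensional squares.
As in the chain constructions of optimization \citep{ny}, these must be discovered in order, except on an event whose probability we bound sharply.

For the upper bound, the ridge can have any shape, and a random walk may need $N^2$ steps to see $N$ of its points.
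We construct, on every graph of bounded degree, a symmetric walk that has constant expected cost per step and effective resistance $N^{o(1)}$ at scale $N$ (Lemma~\ref{lemma:graph}).
Its jumps resemble the rank-based links of \citep{liben}.
Bukh and Dubroff \citep{bd} accelerate walks on graphs by occasional steering; here the walk has to be symmetric and computable from local queries.
We combine it with resampling from a window of states, an idea of Neal \citep{neal}.

Section~\ref{section:prelim} gives the definitions and the main theorem.
Sections~\ref{section:lower} and~\ref{section:upper} prove the lower and upper bounds.
Section~\ref{section:example} shows that the adaptive rate is attained by an adaptive Metropolis process with one evaluation per iteration.
Section~\ref{section:discussion} discusses limitations and the cases left open.

\section{Preliminaries}
\label{section:prelim}

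Write $\norm{x}$ for the Euclidean norm, $|x|$ for the maximum norm, and $\jb{x}=1+|x|$.
Closed balls $B(x,r)$ and distances to sets refer to the maximum norm.
For $z\in\Z^d$ let $Q_z=z+[-1/2,1/2)^d$, and let $\mu_0$ be uniform on $Q_0$.
We use $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$ and the Wasserstein distance $\W$ with cost $\norm{x-y}\wedge1$.
The latter metrizes weak convergence and is at most the total variation distance.

Targets have the form $\pi(dx)=Z^{-1}e^{-U(x)}dx$ with $U(0)=0$.
Let $\P_\pi$ be the random-walk Metropolis kernel whose increments have the standard Gaussian density $g$.
Its Dirichlet form is
\[
\En(f)=\langle f,(I-\P_\pi)f\rangle_\pi
=\frac1{2Z}\iint[f(x)-f(y)]^2\big(e^{-U(x)}\wedge e^{-U(y)}\big)g(x-y)\,dx\,dy .
\]

\begin{definition}
The class $\T=\T(d,\kappa,L,K)$ consists of the targets for which $U$ is $L$-Lipschitz and $\tv{\mu_0\P_\pi^t-\pi}\le Kt^{-\kappa}$ for all $t\ge1$.
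\end{definition}

Algorithms may know $d,\kappa,L,K$, and they learn about $\pi$ through queries.
A \emph{query} at $x$ returns the restriction of $U$ to $B(x,1)$, and hence any derivatives at $x$.
The algorithms in our upper bounds use only the value $U(x)$.

\begin{definition}
At iteration $t$, an \emph{adaptive sampler} makes one query and then reports a state $X_t$.
The query point and the state are arbitrary measurable functions of the answers received so far and of independent randomness.
\end{definition}

This includes adaptive MCMC with any kernels and any adaptation plan implemented through queries, with time measured in queries.

\begin{definition}
Fix an integer $m_0\ge2$.
A \emph{tuned chain} with horizon $t$ first makes up to $t$ arbitrary pilot queries and computes from them a tuning parameter $\Gamma$.
It then draws $X_0\sim\mu_0$ independently.
For $s\le t$ it generates $X_s$ from $(s,\Gamma,X_{s-1})$, using fresh randomness and at most $m_0$ queries.
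For every $\pi\in\T$, the resulting kernels $\P_{s,\Gamma}$ must almost surely leave $\pi$ invariant.
\end{definition}

These kernels need not be reversible, local or homogeneous in time.
Define
\[
\Delta_{\mathrm{ad}}(t)=\inf_{\text{adaptive samplers}}\ \sup_{\pi\in\T}\tv{\Law(X_t)-\pi},
\]
and define $\Delta_{\mathrm{na}}(t)$ in the same way with tuned chains.

\begin{theorem}
\label{theorem:main}
Assume $\kappa\ge1$, or assume $\kappa>0$ and $d\ge2\kappa+4$.
Let $L$ and $K$ be sufficiently large in terms of $d$ and $\kappa$.
If $d>2\kappa$, then with the exponents \eqref{eq:exponents},
\[
\Delta_{\mathrm{ad}}(t)=t^{-\ka+o(1)},
\qquad
\Delta_{\mathrm{na}}(t)=t^{-\kn+o(1)} .
\]
Both errors decay faster than any power of $t$ if $d=2\kappa$, and at least geometrically if $d<2\kappa$.
The same statements hold with $\W$ in place of total variation.
\end{theorem}

The lower bounds are Theorem~\ref{theorem:lower}.
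The exponent $\kappa$ is attained by $\P_\pi$ by definition, and the other upper bounds are Proposition~\ref{prop:independence} and Theorem~\ref{theorem:upper}.
Throughout, $c$ and $C$ are positive constants that depend only on $d,\kappa,L,K,m_0$ and may change from line to line.

\section{Lower bounds for arbitrary kernels and adaptation}
\label{section:lower}

A single random target serves for all algorithms and all times.

\begin{theorem}
\label{theorem:lower}
Let $d>2\kappa$, and assume either $d\ge4$, or $d=3$ and $\kappa\ge1$.
There are $L,K$ depending on $d,\kappa$, and a random $\pi\in\T$ whose potential has bounded derivatives of every positive order, with the following properties.
All laws of $X_t$ are conditional on $\pi$.
\begin{enumerate}
\item For all large $t$ and every adaptive sampler, with probability at least $1/2$,
\[
\W(\Law(X_t),\pi)\ge t^{-\ka}(\log t)^{-C}.
\]
Moreover, for each adaptive sampler, almost every $\pi$ satisfies this inequality for all sufficiently large $t$.
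\item For all large $t$ and every tuned chain with horizon $t$, with probability at least $1/2$,
\[
\W(\Law(X_t),\pi)\ge t^{-\kn}(\log t)^{-C}.
\]
\end{enumerate}
\end{theorem}

We begin by constructing the target.
The following is done independently at each scale $n\ge n_0$, where $n_0$ is a large constant.
Put $R=2^n$.
Let $\xi_1=\dots=\xi_{d-2}=0$, and let $\xi_{d-1},\dots,\xi_{2n+d}$ be independent and uniform on $[R,2R]$.
Read the coordinate indices of $x\in\R^d$ modulo $d$.
For $0\le j\le n$, define the two-dimensional square
\[
H_j=\{x\in[0,2R]^d:\ x_i=\xi_i\text{ for }2j+1\le i\le2j+d-2\},
\]
and let $b_j$ be the point with coordinates $x_i=\xi_i$ for $2j+1\le i\le2j+d$.
The hidden mode is $b=b_n$, and we set $H_{n+1}=\{b\}$.
Then $0\in H_0$ and $b_j\in H_j\cap H_{j+1}$.
The pieces $H_1,\dots,H_{n+1}$ are at distance at least $R$ from the origin.

Set
\[
T_n=n^{d+2}R^2,\qquad \e_n=T_n^{-\kappa},\qquad \rho_n=\frac{\e_n}{nR^2},\qquad \beta=d+(d+1)\kappa .
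\]
Let $v_{n,j}(x)=\rho_ne^{-\dist(x,H_j)}$ for $j\le n$, and let $v_{n,n+1}(x)=\e_ne^{-|x-b|}$.
These satisfy
\begin{equation}
\sum_{j=0}^{n+1}\int v_{n,j}\,dx\le C\e_n .
\label{eq:mass}
\end{equation}
Fix a smooth probability density $\eta$ supported in $B(0,1)$, and define
\[
v(x)=\jb{x}^{-\beta}\vee\sup_{n,j}v_{n,j}(x),
\qquad
U=(\eta*\log v)(0)-\eta*\log v .
\]
The function $\log v$ is $\beta$-Lipschitz.
Hence $U$ is $\beta$-Lipschitz with bounded derivatives of every positive order, and the density of $\pi$ lies between $cv$ and $Cv$.
In particular $\pi(B(b,1))\ge c\e_n$.

If $u=\dist(x,H_j)\ge C_0n$ for a large constant $C_0$, then
\[
v_{n,j}(x)\le e^{-u}\le(1+2R+u)^{-\beta}\le\jb{x}^{-\beta}.
\]
Put $r=C_0n+2$, and take $n_0$ so large that $R>r+1$ for $n\ge n_0$.
Say that $x$ \emph{touches} $H_j$ if $\dist(x,H_j)\le r$.
The answer to a query is then unchanged if we delete from $v$ any of the pieces $H_1,\dots,H_{n+1}$ that the query point does not touch.

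We first check that the random walk converges at the required rate.

\begin{lemma}
\label{lemma:member}
For every realization, every $f:\R^d\to[0,1]$ and every $T\ge1$,
\begin{equation}
\Var_\pi(f)\le C\big(T\En(f)+T^{-\kappa}\big),
\label{eq:wpi}
\end{equation}
where $C$ depends only on $d,\kappa$.
Consequently $\pi\in\T$ with $L=\beta$ and some $K=K(d,\kappa)$.
\end{lemma}

\begin{proof}
Write $\En=\En(f)$ and $F=\eta*f$.
Since $\int\nabla\eta=0$,
\[
\norm{\nabla F(x)}^2\le C\iint_{B(x,1)^2}[f(y)-f(y')]^2\,dy\,dy' .
\]
The density of $\pi$ varies by a bounded factor on unit balls, and $g$ is bounded below on $B(0,2)$.
Jensen's inequality and Fubini's theorem therefore give
\begin{equation}
\int(f-F)^2d\pi\le C\En,
\qquad
\int\norm{\nabla F}^2Z^{-1}e^{-U}d\sigma\le C\En\,\sup_y\sigma(B(y,1))
\label{eq:trace}
\end{equation}
for any measure $\sigma$.
Taking $\sigma$ to be length on a segment and using Cauchy--Schwarz,
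\begin{equation}
[F(x)-F(y)]^2\le\frac{C|x-y|\,\En}{\min_{[x,y]}v}.
\label{eq:segment}
\end{equation}

Now let $\sigma$ be area on $H_j$ with $j\le n$, and let $\bar F$ be the mean of $F$ on $H_j$.
The potential estimate on a square \citep[Lemma 7.16]{gt} states that
\[
|F(x)-\bar F|\le C\int_{H_j}\frac{\norm{\nabla F(y)}}{\norm{x-y}}\,\sigma(dy),\qquad x\in H_j .
\]
We have $v\ge\rho_n$ on $H_j$.
By \eqref{eq:trace} for point masses, the region $\norm{x-y}\le1$ contributes at most $C(\En/\rho_n)^{1/2}$.
By Cauchy--Schwarz and \eqref{eq:trace}, the rest contributes at most $C(\En\log R/\rho_n)^{1/2}$.
Chaining through $b_0,b_1,\dots$ gives
\[
[F(x)-F(0)]^2\le Cn^3\En/\rho_n,\qquad x\in H_0\cup\dots\cup H_n .
\]

Suppose $u=\dist(x,H_j)\le r$, and apply \eqref{eq:segment} between $x$ and a nearest point of $H_j$.
This yields
\[
v_{n,j}(x)[F(x)-F(0)]^2\le
\begin{cases}
Cn^3\En,& j\le n,\\
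C(n^4R^2e^{-u}+u)\En,& j=n+1.
\end{cases}
\]
The $r$-neighbourhood of each square has volume at most $CR^2n^{d-2}$, so
\begin{equation}
\sum_{j=0}^{n+1}\int_{\dist(x,H_j)\le r}v_{n,j}\,[F-F(0)]^2dx\le CT_n\En .
\label{eq:scale}
\end{equation}
Outside these neighbourhoods the terms $v_{n,j}$ do not affect $v$.
Use \eqref{eq:scale} at the scales with $T_n\le T$, and use \eqref{eq:mass} at the others.
Both series are geometric, so all the pieces together contribute at most $C(T\En+T^{-\kappa})$ to $\int v\,[F-F(0)]^2dx$.

For the remaining term, \eqref{eq:segment} gives $\jb{x}^{-\beta}[F(x)-F(0)]^2\le C|x|\En$.
Its integral over $|x|\le T^{1/(d+1)}$ is at most $CT\En$, and $\jb{x}^{-\beta}$ has integral at most $CT^{-\kappa}$ over the complement.
Together with the first bound in \eqref{eq:trace}, this proves \eqref{eq:wpi}.

Finally, $\P_\pi$ is positive semidefinite, because $g(x-y)$ and $e^{-U(x)}\wedge e^{-U(y)}$ are positive semidefinite kernels.
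Since $\mu_0\le C\pi$, Lemma~\ref{lemma:standard}(b) gives the convergence rate.
\end{proof}

Next we show that the mode is hard to find.
Put $\theta=2r/R$ and $k=2\wedge(d-2)$.

\begin{lemma}
\label{lemma:search}
Fix a large $n$ and condition on all other scales.
Consider a procedure that successively chooses and queries $m$ points, using randomness independent of scale $n$.
\begin{enumerate}
\item[(a)] It touches one of $H_1,\dots,H_{n+1}$ with probability at most $(n+1)m\theta^k$.
\item[(b)] Given $H_0,\dots,H_n$, it touches $H_{n+1}$ with probability at most $m\theta^2$.
\item[(c)] If $m\theta^k\le n^{-2}$, it touches $H_{n+1}$ with probability at most $Cnm^2\theta^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition also on the randomness of the procedure.
For $0\le i\le n$, let $\G_i$ be generated by $\xi_1,\dots,\xi_{2i+d-2}$.
Let \emph{run $i$} be the run of the procedure on the target with $H_{i+1},\dots,H_{n+1}$ deleted.
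Its points are $\G_i$-measurable.
The true run agrees with run $i$ up to and including the first point that touches a deleted piece.

For $i<j$, let $E_{ij}$ be the event that run $i$ touches $H_j$.
It belongs to $\G_j$ when $j\le n$.
To touch $H_j$, a point must match to within $r$ every coordinate that $H_j$ fixes.
Counting those that are independent of $\G_i$ gives
\begin{equation}
\Prob(E_{ij}\mid\G_i)\le m\theta^{e(i,j)},
\qquad
e(i,j)=
\begin{cases}
2(j-i)\wedge(d-2),& j\le n,\\
2(j-i)\wedge d,& j=n+1.
\end{cases}
\label{eq:step}
\end{equation}
Taking $i=0$ proves (a), and taking $i=n$ proves (b).

Suppose the true run touches $H_{n+1}$.
Set $j_0=0$.
Given $j_l\le n$, consider the first point that touches a piece of index greater than $j_l$, and let $j_{l+1}$ be such an index.
This produces $0=j_0<\dots<j_p=n+1$ for which all the events $E_{j_lj_{l+1}}$ occur.
For a fixed sequence, successive conditioning bounds the probability of this by the product of the bounds \eqref{eq:step}.
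Each factor is at most $n^{-2}$, and there are at most $n^{p-1}$ sequences with $p$ steps.

Call a step long if $j_{l+1}-j_l\ge d/2$.
A long final step has exponent $d$.
An earlier long step has exponent $d-2$, and the final step always has exponent at least $2$.
Sequences with a long step therefore contribute at most
\[
m^2\theta^d\sum_{p\ge1}n^{p-1}n^{-2(p-2)_+}\le Cnm^2\theta^d .
\]
The other sequences have $p>2n/d$ and contribute at most $2n^{-2n/d}$.
For large $n$ this is less than $2^{-nd}\le\theta^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:lower}]
Testing against the function $1\wedge(2-|x-b|)_+$ shows, at every scale, that
\begin{equation}
\W(\Law(X_t),\pi)\ge\pi(B(b,1))-\Prob(X_t\in B(b,2)\mid\pi).
\label{eq:test}
\end{equation}
In both parts we set $t_n=\lfloor n^{-\lambda}R^\alpha\rfloor$, where $\lambda$ is a large constant and $\alpha$ is specified below.
The least $n$ with $t_n\ge t$ satisfies $\e_n\ge t^{-2\kappa/\alpha}(\log t)^{-C}$.
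It is thus enough to bound \eqref{eq:test} below by $c\e_n$ for $t\le t_n$.

For the first part take $\alpha=2\wedge\frac{d-2\kappa}2$, so that $2\kappa/\alpha=\ka$ and $\alpha\le k$.
Treat the reported states as additional queries, and apply Lemma~\ref{lemma:search}(c) with $m=2t_n$.
Let $p_n$ be the probability, given $\pi$, that one of $X_1,\dots,X_{t_n}$ touches $H_{n+1}$.
Then
\[
\E p_n\le Cn^{d+1-2\lambda}R^{2\alpha-d}\le n^{-3}\e_n ,
\]
so $\Prob(p_n>\e_n/n)\le n^{-2}$.
Since $\pi(B(b,1))\ge c\e_n$, both claims follow from \eqref{eq:test} and the Borel--Cantelli lemma.

For the second part take $\alpha=2\wedge(d-2\kappa)$, so that $2\kappa/\alpha=\kn$ and again $\alpha\le k$.
Let $G$ be the event that the pilot touches none of $H_1,\dots,H_{n+1}$.
By Lemma~\ref{lemma:search}(a), $\Prob(G^c)\le n^{-3}$.
On $G$, the parameter $\Gamma$ equals the output $\Gamma'$ of the pilot with these pieces deleted, and $\Gamma'$ is independent of scale $n$.

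Given $\pi$ and the pilot, invariance and $\mu_0\le C\pi$ imply that every $X_s$ has law at most $C\pi$.
Let $\Omega=B(b,r)$, which does not contain $X_0$.
Summing over the time of an entrance to $\Omega$,
\[
\Prob(G,\ X_t\in\Omega)\le C\sum_{s=1}^t\E\int_{\Omega^c}v(x)\,\P_{s,\Gamma'}(x,\Omega)\,dx .
\]
On $\Omega^c$ we have $v\le v'+\sum_{j\le n}v_{n,j}$, where $v'$ is obtained by deleting scale $n$.
For each fixed $x$, one transition together with its output is a procedure with $m_0+1$ points.
Apply Lemma~\ref{lemma:search}(c) to the term $v'$, and apply Lemma~\ref{lemma:search}(b) and \eqref{eq:mass} to the other terms.
This gives
\[
\Prob(G,\ X_t\in\Omega)\le Ct_n\big(n\theta^d+\e_n\theta^2\big)\le n^{-3}\e_n .
\]
With probability at least $1-2n^{-2}$, the target therefore satisfies both $\Prob(G^c\mid\pi)\le1/n$ and $\Prob(G,X_t\in\Omega\mid\pi)\le\e_n/n$.
For such a target,
\[
\Prob(X_t\in B(b,2)\mid\pi)\le\frac{\e_n+C\pi(B(b,2))}{n}\le\frac Cn\,\pi(B(b,1)),
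\]
and \eqref{eq:test} completes the proof.
\end{proof}

\section{Matching upper bounds}
\label{section:upper}

We first turn the assumed convergence rate into information about the shape of the target.
Inequalities of this kind between measure and capacity are familiar from the theory of weak Poincar\'e inequalities \citep{bcr}.
For $z\in\Z^d$ put $w(z)=e^{-U(z)}$, and write $w(A)=\sum_{z\in A}w(z)$.
Define
\[
\D(F)=\sum_{\{z,z'\}}\big(w(z)\wedge w(z')\big)[F(z)-F(z')]^2,
\]
where the sum is over nearest-neighbour edges.

\begin{lemma}
\label{lemma:capacity}
If $\pi\in\T$, then $c\le Z\le C$, $w(\Z^d)\le C$ and $\mu_0\le C\pi$.
For every $F:\Z^d\to[0,1]$ with $F(0)=0$, and every $R\ge1$,
\begin{align}
w(\{F=1\})^{1+1/\kappa}&\le C\D(F),\label{eq:capacity}\\
w(\{|z|\ge R\})&\le CR^{-2\kappa}.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
The Lipschitz condition gives $Z\ge c$.
Choose $t_0$ with $Kt_0^{-\kappa}\le1/4$.
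At time $t_0$ the random walk lies in $B(0,C)$ with probability at least $3/4$.
So $\pi(B(0,C))\ge1/2$, which gives $Z\le C$.
Thus $\pi(Q_z)$ is comparable to $w(z)$, and the first assertions follow.

Let $f=F(z)$ on $Q_z$, and suppose $m=\pi(f=1)>0$.
Take $t=\lceil(2K/m)^{1/\kappa}\rceil$.
For the chain $\P_\pi$,
\[
\frac m2\le\E_{\mu_0}[f(X_t)-f(X_0)]^2\le C\langle f,(I-\P_\pi^t)f\rangle_\pi\le Ct\,\En(f),
\]
where the last step uses $1-x^t\le t(1-x)$ on $[-1,1]$.
Hence $m^{1+1/\kappa}\le C\En(f)$.
Next,
\[
\En(f)\le C\sum_{z,y\in\Z^d}w(z)e^{-c|y|^2}[F(z+y)-F(z)]^2 .
\]
Join $z$ to $z+y$ by a translate of a fixed lattice path of length at most $d|y|$.
Along it $w\ge w(z)e^{-Ld|y|}$.
Applying Cauchy--Schwarz and summing over $z$ and $y$ gives $\En(f)\le C\D(F)$, which proves \eqref{eq:capacity}.

Let $u(R)=R^{2\kappa}w(\{|z|\ge R\})$.
Applying \eqref{eq:capacity} to $F(z)=1\wedge(|z|/R-1)_+$ gives $u(2R)^{1+1/\kappa}\le Cu(R)$.
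So $u$ is bounded along the powers of two, and \eqref{eq:tail} follows.
\end{proof}

When $\kn>\kappa$, the non-adaptive exponent is attained by an independence sampler with no pilot.
The geometric case below is the classical bounded-weight argument \citep{mt}.

\begin{proposition}
\label{prop:independence}
Let $X_t$ be the independence sampler started from $\mu_0$ with proposal density $q_*(x)\propto\jb{x}^{-d}\log^{-2}(e\jb{x})$.
If $d>2\kappa$, then for large $t$,
\[
\sup_{\pi\in\T}\tv{\Law(X_t)-\pi}\le t^{-2\kappa/(d-2\kappa)}(\log t)^C .
\]
The left side decays faster than any power if $d=2\kappa$, and geometrically if $d<2\kappa$.
\end{proposition}

\begin{proof}
By \eqref{eq:tail}, the weight $\omega=d\pi/dq_*$ satisfies $\omega(x)\le C\jb{x}^{d-2\kappa}\log^2(e\jb{x})$.
Let $A=\{\omega>\Lambda\}$ with $\Lambda\ge1$.
From any $x\notin A$, the kernel dominates $(c/\Lambda)\mu_0$.
From any state, the probability of proposing a point of $A$ is $q_*(A)\le\pi(A)/\Lambda$.
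Coupling with a stationary copy therefore gives
\[
\tv{\Law(X_t)-\pi}\le e^{-ct/\Lambda}+C(1+t/\Lambda)\pi(A).
\]
If $d<2\kappa$, choose a constant $\Lambda$ for which $A$ is empty.
Otherwise choose $\Lambda=t/\log^2t$ and bound $\pi(A)$ by \eqref{eq:tail}.
\end{proof}

Adaptation squares this error, up to a subpolynomial factor.

\begin{theorem}
\label{theorem:upper}
Let $\kappa\ge1$ and $d>2\kappa$.
For every large $t$ there is an adaptive sampler with
\[
\sup_{\pi\in\T}\tv{\Law(X_t)-\pi}\le t^{-4\kappa/(d-2\kappa)}\exp\big(C\sqrt{\log t\,\log\log t}\big).
\]
\end{theorem}

We first construct the walk that will search along ridges.
To \emph{inspect} a vertex of a graph means to list its neighbours.
For a symmetric matrix $S$, write $\En_S(f)=\frac12\sum_{x,y}S(x,y)[f(x)-f(y)]^2$.

\begin{lemma}
\label{lemma:graph}
Let $N\ge16$ and $\Phi=\exp(C_1\sqrt{\log N\log\log N})$, where $C_1=C_1(d)$ is large.
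On every finite graph with degrees at most $2d$ there is a symmetric stochastic matrix $S$, which moves only within components, with the following properties.
\begin{enumerate}
\item[(a)] From any vertex, a step can be simulated with at most $4$ inspections on average, and never more than $N\Phi$.
\item[(b)] For every function $f$ and vertex $x$, there is a subset $D$ of the component of $x$ such that
\[
[f(x)-f(y)]^2\le\Phi\,\En_S(f)\qquad\text{for all }y\in D,
\]
and either $|D|\ge N$ or $D$ is the whole component.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=\lceil\exp\sqrt{\log N\log\log N}\rceil$, and let $J$ be the least integer with $M^J\ge N$.
Write $d_G$ for the graph distance and $B_G$ for its closed balls.
For $0\le j\le J$, define
\[
r_j(x)=\min\{r\in\{0,1,\dots\}:|B_G(x,r)|>M^j\},\qquad O_j(x)=\{y:d_G(x,y)<r_j(x)\},
\]
with $\min\emptyset=\infty$.
Then $|O_j(x)|\le M^j$, and breadth-first search lists $O_j(x)$ with at most $M^j+1$ inspections.
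On each component, $r_j$ is either infinite or is $1$-Lipschitz with values in $[1,M^j]$.
Call $x$ and $y$ \emph{$j$-linked} if $y\in O_j(x)$ and $x\in O_j(y)$.

A step from $x$ draws $j$ uniformly from $\{0,\dots,J\}$.
If $j=0$, it moves to each neighbour with probability $1/(2d)$.
If $j\ge1$, then with probability $M^{-j}$ it lists $O_j(x)$, selects each $y\in O_j(x)$ with probability $M^{-j}$, and moves to the selected $y$ if $x\in O_j(y)$.
In all remaining cases it stays at $x$.
This gives (a), and for $x\ne y$,
\[
(J+1)S(x,y)=\frac{I\{d_G(x,y)=1\}}{2d}+\sum_{j=1}^JM^{-2j}I\{x,y\text{ are $j$-linked}\}.
\]

If $\En_S(f)=0$, then (b) is immediate.
Otherwise scale $f$ so that $\En_S(f)=1/(J+1)$.
Then $f$ changes by at most $\sqrt{2d}$ along an edge, and
\begin{equation}
\sum_{(x,y)\ j\text{-linked}}[f(x)-f(y)]^2\le2M^{2j},\qquad1\le j\le J.
\label{eq:linked}
\end{equation}
Let $\omega_j$ be the maximum of $|f(x)-f(y)|$ over pairs in a common component with $d_G(x,y)\le1\vee(r_j(x)/20)$.
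We have $\omega_0\le\sqrt{2d}$.

We claim that if $r_j(x)<\infty$, then there is a set $D_x$ with
\begin{equation}
D_x\subseteq B_G(x,2r_j(x)),\qquad|D_x|>M^j,\qquad\max_{y\in D_x}|f(x)-f(y)|\le C\omega_j\log N .
\label{eq:spread}
\end{equation}
Start at $x_0=x$, and write $s_i=r_j(x_i)$.
If $r_j\ge s_i/2$ throughout $B_G(x_i,s_i)$, stop and let $D_x$ be this ball.
Otherwise let $x_{i+1}$ be a nearest vertex to $x_i$ with $r_j<s_i/2$.
In either case, a geodesic from $x_i$ to a point of $D_x$, or to $x_{i+1}$, has length at most $s_i$ and has $r_j\ge s_i/2$ at every vertex except possibly the last.
It can be traversed in at most $80$ hops of length at most $1\vee\lfloor s_i/40\rfloor$, and each hop changes $f$ by at most $\omega_j$.
The radii $s_i$ halve at each stage.
So there are at most $C\log N$ stages and $\sum_is_i\le2r_j(x)$, which proves \eqref{eq:spread}.

Now let $j<J$ and $2\le s=d_G(x,y)\le r_{j+1}(x)/20$.
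If $r_j(x)\ge2s$, then $r_j\ge s$ along a geodesic from $x$ to $y$, and so $|f(x)-f(y)|\le40\omega_j$.
Otherwise $r_j(x)<2s$ and $r_j(y)<3s$, so $D_x\subseteq B_G(x,4s)$ and $D_y\subseteq B_G(x,7s)$.
Every pair $(x',y')\in D_x\times D_y$ then satisfies
\[
d_G(x',y')\le11s<13s\le r_{j+1}(x')\wedge r_{j+1}(y'),
\]
and is therefore $(j+1)$-linked.
There are more than $M^{2j}$ such pairs, so by \eqref{eq:linked} one of them has $|f(x')-f(y')|\le\sqrt2M$.
In all cases we obtain
\[
\omega_{j+1}\le C\omega_j\log N+CM .
\]
Since $M$ enters additively, $\omega_J\le M(C\log N)^J\le\exp(C\sqrt{\log N\log\log N})$.
Finally, take $D$ to be the component of $x$ if $r_J(x)=\infty$, and otherwise use \eqref{eq:spread} with $j=J$.
\end{proof}

We now define the sampler, assuming $\kappa\ge1$ and $d>2\kappa$.
Let $R_*$ be a large power of two, and set
\[
\Lambda=R_*^{(d-2\kappa)/2},\qquad N=\lceil\Lambda\rceil,\qquad\ell=\log R_*,\qquad q(z)=\jb{z}^{-d}.
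\]
For each $R\in\{2,4,\dots,R_*\}$, define
\[
a=R^{-2\kappa}/\Lambda,\qquad\Bx=\{z\in\Z^d:|z|\le2R\},\qquad V=\{z\in\Bx:w(z)\ge a\jb{z}^{-2\kappa}\}.
\]
The set $V$ plays the role of the ridges.
Let $S$ be the matrix of Lemma~\ref{lemma:graph} on the nearest-neighbour graph induced by $V$.
An inspection costs at most $2d$ queries.

Form a network on $\Bx$ and one extra vertex $\partial$.
Join each $z\in\Bx$ to $\partial$ with conductance $q(z)$, and join $y,z\in V$ with conductance $aS(y,z)$, including loops.
The total conductances at the vertices are $\cc(z)=q(z)+aI_V(z)$ and $\cc(\partial)=q(\Bx)\ge1$.
Let $p$ be the associated walk, which is reversible with respect to $\cc$.
From $\partial$ it draws a fresh point with probability proportional to $q$.
From $z$ it moves to $\partial$ with probability $q(z)/\cc(z)$, and otherwise takes a step of $S$.
By \eqref{eq:tail} and $R^{d-2\kappa}\le\Lambda^2$,
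\begin{equation}
\cc(\Bx\cup\{\partial\})\le2q(\Bx)+\sum_{z\in\Bx}w(z)\jb{z}^{2\kappa}\le C\ell,
\qquad
a\le3^d\Lambda\min_{\Bx}q .
\label{eq:network}
\end{equation}

Put $h=w/\cc$ on $\Bx$ and $h(\partial)=0$, and let $n=\lceil\Lambda\ell^2\rceil$.
The kernel $\K_R$ fixes the points outside $\Bx$, and moves from $x\in\Bx$ as follows.
\begin{enumerate}
\item Draw $i$ uniformly from $\{1,\dots,n\}$ and set $Y_i=x$.
\item Generate $(Y_i,\dots,Y_n)$ and $(Y_i,\dots,Y_1)$ as two independent $p$-walks.
\item Draw $j\in\{1,\dots,n\}$ with probability proportional to $h(Y_j)$, and move to $Y_j$.
\end{enumerate}
Reversibility of $p$ gives
\[
w(x)\K_R(x,z)=\frac1n\sum_{y_1,\dots,y_n}\cc(y_1)\prod_{l<n}p(y_l,y_{l+1})\sum_{i,j:\,y_i=x,\,y_j=z}\frac{h(x)h(z)}{\sum_lh(y_l)} .
\]
This is symmetric in $x$ and $z$, so $\K_R$ is reversible with respect to $w$.
The next lemma shows that every set of non-negligible mass is left quickly under one of these kernels.

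\begin{lemma}
\label{lemma:conductance}
There is $\delta>0$, depending only on $d,\kappa,L,K$, such that the following holds for large $R_*$ and all $\pi\in\T$.
If $A\subseteq\Z^d\setminus\{0\}$ and $w(A)\ge R_*^{-2\kappa}/\delta$, then for some $R\in\{2,4,\dots,R_*\}$,
\[
\sum_{x\in A}w(x)\K_R(x,A^c)\ge\frac{c\,w(A)}{\Phi\ell^2}.
\]
\end{lemma}

\begin{proof}
Let $m=w(A)\le C$, and take $\delta<1$ small enough that $\delta m<1$.
Choose the power of two $R\le R_*$ with $4^{-\kappa}\delta m<R^{-2\kappa}\le\delta m$.
Partition $\Bx$ into \emph{clusters}, namely the components of $V$ and the singletons of $\Bx\setminus V$.
Call a cluster $\Cl$ \emph{heavy} if $w(A\cap\Cl)>\Lambda q(\Cl)$, and let $H$ be the union of the heavy clusters.
Then $q(H)\le m/\Lambda<1$, so $0\notin H$.

We first show that
\begin{equation}
w\big((A\cap\Bx)\setminus H\big)\ge m/2 .
\label{eq:light}
\end{equation}
Consider $F(z)=I_H(z)\,[1\wedge(2-|z|/R)_+]$, which vanishes at both ends of any edge leaving $\Bx$.
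By \eqref{eq:tail}, edges inside $H$ contribute at most $CR^{-2\kappa-2}\le CmR^{-2}$ to $\D(F)$.
An edge from $z\in H$ to $z'\in\Bx\setminus H$ joins different clusters, so one of its endpoints lies outside $V$.
Hence
\[
w(z)\wedge w(z')\le Ca\jb{z}^{-2\kappa}\le CaR^{d-2\kappa}q(z).
\]
These edges contribute at most $CaR^{d-2\kappa}m/\Lambda\le CmR^{-2\kappa}\le CmR^{-2}$, where the last step uses $\kappa\ge1$.
Thus $\D(F)\le C\delta^{1/\kappa}m^{1+1/\kappa}$, with $C$ independent of $\delta$.
For small $\delta$, \eqref{eq:capacity} gives $w(H\cap\{|z|\le R\})\le m/4$, and \eqref{eq:tail} gives $w(\{|z|>R\})\le m/4$.
This proves \eqref{eq:light}, and $\delta$ is now fixed.

Let $x\in A$ belong to a cluster $\Cl$ that is not heavy.
By \eqref{eq:light}, it suffices to show that $\K_R(x,A^c)\ge c/(\Phi\ell^2)$.
We compare the $h$-weight that the window $(Y_1,\dots,Y_n)$ places on $A$ with the weight it places at the origin.

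We use the standard Green function identities for networks \citep[Chapter 2]{lp}.
The expected number of visits to $z$ before hitting $\partial$, starting from $x$, is $\cc(z)G(x,z)$, where
\[
G(x,z)\le G(x,x)=\sup_{f\not\equiv0}\frac{f(x)^2}{a\En_S(f)+\sum_{y\in\Bx}q(y)f(y)^2}.
\]
Also $G(x,z)=0$ for $z\notin\Cl$.
Normalize $f$ so that the denominator is $1$.
Take $D$ from Lemma~\ref{lemma:graph}(b) if $x\in V$, and take $D=\{x\}$ otherwise.
By \eqref{eq:network}, $q(D)\ge q(\Cl)\wedge3^{-d}a$.
Some $y\in D$ has $f(y)^2\le1/q(D)$, and $[f(x)-f(y)]^2\le\Phi/a$.
It follows that $G(x,x)\le2/q(\Cl)+C\Phi/a$.
The expected weight collected in $A$ before hitting $\partial$ is therefore at most
\[
G(x,x)\,w(A\cap\Cl)\le2\Lambda+C\Phi m/a\le C\Phi\Lambda .
\]
Each later excursion from $\partial$ collects expected weight $w(A\cap\Bx)/\cc(\partial)\le C$ in $A$, and each of the two walks begins at most $n$ excursions.
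By Markov's inequality, with probability at least $3/4$ the window places weight at most $C\Phi\Lambda\ell^2$ on $A$.

By the second bound in \eqref{eq:network}, the walk from $x$ reaches $\partial$ in expected time at most $C\Lambda$.
The edge between $\partial$ and $0$ has conductance $1$.
The commute-time and return-time identities, with the first bound in \eqref{eq:network}, show that the expected time from $\partial$ to $0$ and the expected return time to $0$ are at most $C\ell$.
So the walk makes $N$ visits to $0$ in expected time at most $C\Lambda\ell$.
One of the two walks has at least $(n-1)/2$ steps.
For large $R_*$, the window thus contains $N$ visits to $0$ with probability at least $3/4$.
Each has weight $h(0)\ge1/2$.

With probability at least $1/2$ both events occur.
In that case the resampled point lies outside $A$ with probability at least $c/(\Phi\ell^2)$.
\end{proof}

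\begin{proof}[Proof of Theorem~\ref{theorem:upper}]
Let $\K$ stay put with probability $1/2$, and otherwise apply $\K_R$ with $R$ uniform on $\{2,4,\dots,R_*\}$.
It is positive semidefinite and reversible with respect to $\bar w=w/w(\Z^d)$.
Apply Lemma~\ref{lemma:conductance} to whichever of $A$ and $A^c$ omits the origin.
This verifies the hypothesis of Lemma~\ref{lemma:standard}(c) with $\phi=c/(\Phi\ell^3)$ and $s=R_*^{-2\kappa}/\delta$.
Since $\bar w(0)\ge c$, Lemma~\ref{lemma:standard}(a) shows that $2\lceil\Phi^2\ell^8\rceil$ steps of $\K$ from the origin give a point $z$ whose law is within $CR_*^{-2\kappa}$ of $\bar w$.

Draw $X$ uniformly from $Q_z$, and accept it with probability $\exp(U(z)-U(X)-L\sqrt d/2)$, which lies in $[e^{-L\sqrt d},1]$.
If $z$ had law $\bar w$, an accepted point would have law $\pi$.
Make $\lceil\ell^2\rceil$ independent attempts, and report the first accepted point, or $0$ if there is none.
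The total variation error is at most $C\ell^2R_*^{-2\kappa}$.

The procedure takes at most $C\Lambda\Phi^2\ell^{12}$ steps of $p$.
Given the past, the number of queries in each step has mean at most $C$ and is bounded by $C\Lambda\Phi$.
Chernoff's bound, using $e^y\le1+2y$ on $[0,1]$, shows that the total is at most $C_2\Lambda\Phi^2\ell^{12}$ except with probability $e^{-\ell^2}$, for a constant $C_2$.
Choose $R_*$ as large as possible subject to $C_2\Lambda\Phi^2\ell^{12}\le t$, and report $0$ if the budget $t$ runs out.
Then $\Lambda\ge t\exp(-C\sqrt{\log t\log\log t})$.
Since $R_*^{-2\kappa}=\Lambda^{-4\kappa/(d-2\kappa)}$, the theorem follows.
\end{proof}

This completes the proof of Theorem~\ref{theorem:main}.
Running the sampler with budgets $1,2,4,\dots$ and reporting the latest completed output gives one sampler that attains the rate for all large $t$.

\begin{remark}
Theorem~\ref{theorem:main} also holds for the class of targets with $U$ $L$-Lipschitz and $Z\le K$ that satisfy the weak Poincar\'e inequality \citep{rw}
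\[
\Var_\pi(f)\le K\Big(T\int\norm{\nabla f}^2d\pi+T^{-\kappa}\Big)
\]
for all $T\ge1$ and smooth $f:\R^d\to[0,1]$.
Indeed, integrating along segments gives $\En(f)\le C\int\norm{\nabla f}^2d\pi$, so this class contains the targets of Section~\ref{section:lower}.
Conversely, \eqref{eq:trace} with Lebesgue measure shows that its members satisfy \eqref{eq:wpi}, so they lie in $\T$ for a larger $K$.
\end{remark}

\section{Example: adaptive Metropolis with reflection proposals}
\label{section:example}

The optimal rate is attained within the usual framework of adaptive MCMC \citep{rr,br}.
For $\gamma\in\R^d$, let $\P_\gamma$ propose $y=\gamma-x$ from $x$ and accept with probability $1\wedge e^{U(x)-U(y)}$.
The proposal is a volume-preserving involution, so $\P_\gamma$ leaves $\pi$ invariant.
An iteration needs one new value of $U$.
The adaptation plan below uses only the values observed at past proposals.

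\begin{proposition}
Suppose an adaptive sampler uses only values of $U$ and has total variation error at most $\e$ on $\T$ at time $t$, where $t$ is large.
Then there is an adaptation plan for $(\P_\gamma)_{\gamma\in\R^d}$ such that the process started at $0$ satisfies
\[
\sup_{\pi\in\T}\tv{\Law(X_{2t})-\pi}\le2\e+Ce^{-c\log^2t}.
\]
\end{proposition}

\begin{proof}
The plan can propose any point $y$ by choosing $\gamma=x+y$.
During the first $t$ iterations it proposes the query points of the sampler, and so computes the sampler's output $Y$.
It remains to move the process to $Y$.

Put $l=\lceil\log^2t\rceil$.
By Lemma~\ref{lemma:capacity}, the set $\{|x|\le e^l,\ U(x)\le2dl\}$ has $\pi$-measure at least $1-Ce^{-cl}$.
So it contains $Y$ except with probability $\e+Ce^{-cl}$.
In that case set $y_0=0$.
While $U(Y)>U(y_i)+2$, use bisection on $[y_i,Y]$ to find $y_{i+1}$ with $1\le U(y_{i+1})-U(y_i)\le2$.
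Then append $Y$ to the list.
There are at most $Cl$ points, and each is found with at most $Cl$ proposals because $U$ is Lipschitz.

Now propose $y_0,y_1,\dots,Y$ in turn, each of them $l$ times.
Since $U\ge-C$, the move to $y_0$ is accepted with probability at least $c$, and each later move along the list with probability at least $e^{-2}$.
The process reaches $Y$ except with probability $Cle^{-cl}$.
Continuing to propose $Y$ keeps it there.
All of this takes at most $Cl^2\le t$ further iterations.
\end{proof}

For $\kappa\ge1$ and $2\kappa<d<2\kappa+4$, an adaptive Metropolis process therefore has a strictly larger worst-case exponent than every tuned chain, at no greater number of evaluations per iteration.

\section{Final discussion}
\label{section:discussion}

The limitation found in \citep{br} persists for unrestricted kernels when $d\ge2\kappa+4$.
In that range, a polynomial rate for the random walk guarantees no better exponent for any algorithm.
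Below this dimension and for $\kappa\ge1$, it guarantees a strictly better one.
The optimal non-adaptive exponent is always attained without tuning, so a pilot run followed by a frozen kernel gains nothing in the worst case.

These are minimax statements for a fixed number of evaluations, and they do not exclude faster methods for targets with more structure, such as Student distributions.
The optimal sampler is designed for its rate, and we have not tracked how its constants depend on $d$.
Its adaptation does not diminish, and it would be interesting to know whether $\ka$ can be attained under diminishing adaptation.

Theorem~\ref{theorem:main} covers every $\kappa>0$ when $d\ge6$.
We have not determined the adaptive exponent when $\kappa<1$ and $2\kappa<d<2\kappa+4$, where the bound on heavy clusters in Lemma~\ref{lemma:conductance} is too weak.

\appendix
\section*{Supporting technical results}

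The following facts about weak Poincar\'e and weak Cheeger inequalities are known \citep{rw,alpw}.
We include proofs of the forms used above.

\begin{lemma}
\label{lemma:standard}
Let $P$ be a positive semidefinite Markov kernel that is reversible with respect to a probability measure $\nu$, and let $\En_P(f)=\langle f,(I-P)f\rangle_\nu$.
Let $\mu\le M\nu$ be a probability measure.
Below, $f$ ranges over all measurable functions with values in $[0,1]$.
\begin{enumerate}
\item[(a)] If $\Var_\nu(f)\le T\En_P(f)+s$ for some $T\ge1$ and $s\ge0$, then $\tv{\mu P^{2k}-\nu}\le M(s+e^{-k/T})$.
\item[(b)] If $\Var_\nu(f)\le K_0(T\En_P(f)+T^{-\kappa})$ for all $T\ge1$, where $K_0\ge1$, then $\tv{\mu P^t-\nu}\le C(K_0,\kappa)Mt^{-\kappa}$.
\item[(c)] If $\int_AP(x,A^c)\nu(dx)\ge\phi(\nu(A)-s)$ whenever $\nu(A)\le1/2$, then $\Var_\nu(f)\le2\phi^{-2}\En_P(f)+4s$.
\end{enumerate}
\end{lemma}

\begin{proof}
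Let $v_k=\Var_\nu(P^kf)$.
Positivity gives $v_k-v_{k+1}\ge\En_P(P^kf)$.
In case (a), $v_{k+1}-s\le(1-1/T)(v_k-s)$, so $v_k\le s+e^{-k/T}$.
In case (b), the choice $T=(2K_0/v_k)^{1/\kappa}$ gives $v_{k+1}\le v_k-cv_k^{1+1/\kappa}$, so $v_k\le Ck^{-\kappa}$.
By reversibility,
\[
\mu P^{2k}(A)-\nu(A)=\operatorname{Cov}_\nu\Big(P^k\frac{d\mu}{d\nu},\,P^kI_A\Big).
\]
Both claims follow from Cauchy--Schwarz and the monotonicity of total variation in time.

For (c), let $u$ be the positive or the negative part of $f$ minus a median of $f$.
Apply the hypothesis to $\{u^2>y\}$ and integrate over $y\in(0,1)$.
By Cauchy--Schwarz,
\[
\phi\,[\nu(u^2)-s]\le\frac12\iint|u(x)^2-u(x')^2|\,\nu(dx)P(x,dx')\le\sqrt{2\En_P(u)\,\nu(u^2)} .
\]
Hence $\nu(u^2)\le2s+2\phi^{-2}\En_P(u)$.
Add the two inequalities, and note that the energies of the two parts sum to at most $\En_P(f)$.
\end{proof}

\end{document}
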